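# Forward Analysis for Marker Free Lossy Channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachability set of a lossy channel system is regular, but in general it cannot be computed. We compute it for *marker free* systems. In these, on each channel, either the sent or the received sequences split into boundedly many pieces, and within a piece every message type that occurs recurs with bounded gaps. The class contains the trace bounded channel systems of Chambart, Finkel, and Schmitz, all vector addition systems with states, and systems on which loop acceleration diverges.

The condition is optimal in the following sense. Confine the receives of every channel to a fixed prefix-closed regular language $R$, and allow any number of channels. Then reachability sets are computable exactly when $R$ is marker free, and action-based LTL is decidable exactly when $R$ is bounded.

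When the control graph itself is marker free, reachability is Tower-complete and state boundedness is Ack-complete. We also show how to decide whether every channel of a system has a bounded language of sends or of receives.

**Keywords:** lossy channel system, cover, Karp–Miller tree, acceleration, bounded language.

## 1. Introduction

**General Context.** Lossy channel systems (LCS) are finite automata equipped with unbounded fifo channels that may drop messages. Their reachability problem is decidable [2], although not multiply-recursive [8]. Their reachability set is downward closed, hence regular, and we call it the *cover*. Mayr [16] proved that one cannot compute the cover, nor even decide whether it is finite. Liveness is undecidable as well [3]. Forward analyses nevertheless try to build the cover, by computing the effect of iterating one cycle at a time [1]. Finkel and Goubault-Larrecq [12] showed that this succeeds exactly on the *cover flattable* systems.

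**The Trace Bounded Case.** Chambart, Finkel, and Schmitz [7] looked for a decidable condition that guarantees success. They found one in *trace boundedness*, the inclusion of all traces in some $w_1^*\cdots w_n^*$. It excludes many finite automata and Petri nets. In their case study, the Alternating Bit Protocol becomes trace bounded only after its interleavings are normalized and its number of sessions is capped.

The closest later results also rely on periodic behavior or on counters. Schnoebelen [19] determined the complexity of flat LCS. Bollig, Finkel, and Suresh [5] reduced perfect fifo machines to counter machines when the sends or the receives lie in given bounded languages. Blondin, Finkel, and Goubault-Larrecq [4] gave a generic Karp–Miller algorithm, under a condition on the state space that words over two letters do not meet. These results leave open which patterns of communication make the cover uncomputable.

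**This Work.** We answer this question for regular constraints on the sends, or on the receives, of the channels. The only obstacle is a *marker*: a message that can be used again and again, yet can also be put off for arbitrarily long while other traffic flows, like $\#$ in $(a^*\#)^*$.

Our main theorem (Section 3) is that the cover of a marker free LCS is computable. Such a system need not be periodic in any way. For instance, its control may be arbitrary if the bits it sends follow the Manchester code $\{ab,ba\}^*$, each bit being liable to loss on its own. Marker free systems need not be cover flattable. We therefore introduce a new acceleration, which uses two cycles in the pattern
$$\beta\alpha\;\beta\alpha^2\;\beta\alpha^3\cdots.$$

Section 4 proves the converse results. Any regular constraint with a marker makes state boundedness undecidable, and any unbounded one makes liveness undecidable. Section 5 gives tight complexity bounds for marker free control graphs.

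Section 6 treats *locally bounded* systems, where each channel has a bounded language of sends or of receives. We show that this class is recursive and has decidable liveness. It contains the trace bounded LCS, all vector addition systems with states (VASS), and the Alternating Bit Protocol of [7] with no cap on sessions. Section 7 gathers the results into a trichotomy.

## 2. Background

### 2.1. A Running Example

Put $A=ab$ and $B=ba$. The system $\mathcal E$ has one channel. It first sends $B$ and enters a state $q$, which carries two cycles
$$\alpha={?a}\,{?b}\;{!a}\,{!b},\qquad \beta={?b}\,{?a}\;{!b}\,{!a}\,{!a}\,{!b}.$$
Thus $\alpha$ receives $A$ and sends $A$, while $\beta$ receives $B$ and sends $BA$.

The sequence $\beta\alpha^n$ turns the content $BA^n$ into $BA^{n+1}$. So every word over $\{a,b\}$ is reachable at $q$ after losses. We shall see that no iteration of a fixed cycle reveals this.

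### 2.2. Definitions

**Languages.** We write $\preceq$ for the scattered subword ordering. A language is *bounded* if it is included in some $u_1^*\cdots u_n^*$. Boundedness is preserved by taking subsets, prefixes, and morphic images.

**Lossy Channel Systems.** An LCS $\mathcal S=\langle Q,q_0,C,M,\Delta\rangle$ has finite sets of states, channels, messages, and transitions. Each transition carries a send $c!a$, a receive $c?a$, or no operation.

A *path* is a sequence of consecutive transitions of the control graph. It is *initial* if it starts in $q_0$, and a *cycle* if it ends where it starts. We assume that every state is accessible in this graph. The words sent and received on $c$ along a path $\sigma$ are $w_c(\sigma)$ and $r_c(\sigma)$.

A *configuration* $s$ consists of a state and a word $s(c)$ for each channel. The initial configuration $s_0$ has state $q_0$ and empty channels. We write $s\le s'$ if the states agree and $s(c)\preceq s'(c)$ for all $c$.

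As in [7], we use the *functional* semantics. A send $c!a$ appends $a$ to $s(c)$. A receive $c?a$ removes the shortest prefix of $s(c)$ ending with $a$, and is disabled if there is none. We write $s\cdot\sigma$ for the result of executing $\sigma$. This partial map is monotonic in $s$ and acts on each channel separately.

What remains in a channel is the suffix of $s(c)w_c(\sigma)$ that follows the leftmost embedding of $r_c(\sigma)$. Hence a path $\sigma$ leaving the state of $s$ can be executed if and only if $r_c(\sigma')\preceq s(c)w_c(\sigma')$ for all $c$ and all prefixes $\sigma'$ of $\sigma$. In that case, for every word $z$,
$$z\preceq(s\cdot\sigma)(c)\iff r_c(\sigma)\,z\preceq s(c)\,w_c(\sigma).\tag{1}$$

**Covers.** The *trace set* $T(\mathcal S)\subseteq\Delta^*$ consists of the paths executable from $s_0$. The *cover* is the downward closure of $\{s_0\cdot\sigma\mid\sigma\in T(\mathcal S)\}$. It equals the reachability set under the usual lossy semantics, so by *reachability* we mean membership in the cover. The system is *state bounded* if its cover is finite.

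Every downward closed set of configurations is a finite union of sets $\{q\}\times\prod_cP_c$. Here each $P_c$ is a *product*, i.e. a concatenation of atoms $(a+\varepsilon)$ and $\Gamma^*$ with $\Gamma\subseteq M$ [1]. To *compute* the cover is to produce such a representation.

### 2.3. Working Hypotheses

A word is *$K$-dense over $\Gamma$* if it belongs to $\Gamma^*$ and each of its factors of length $K$ contains every letter of $\Gamma$. Cutting such a word $y$ into blocks of length $K$ shows that
$$z\in\Gamma^*\ \text{ and }\ |y|\ge K|z|\quad\Longrightarrow\quad z\preceq y.\tag{2}$$
Let $D_K$ be the regular language of concatenations of at most $K$ words, each $K$-dense over some subset of $M$.

**Definition 1.** A language is *marker free* if it is included in some $D_K$. An LCS $\mathcal S$ is

- *marker free* if, for each channel $c$, at least one of $w_c(T(\mathcal S))$ and $r_c(T(\mathcal S))$ is marker free;
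- *structurally marker free* if the same holds with the set of all initial paths in place of $T(\mathcal S)$;
- *locally bounded* if, for each $c$, at least one of $w_c(T(\mathcal S))$ and $r_c(T(\mathcal S))$ is bounded.

We call $w_c$ and $r_c$ the two *sides* of $c$. The powers of a nonempty word $u$ are $|u|$-dense over its alphabet. Therefore trace bounded systems are locally bounded, and locally bounded systems are marker free.

A *marker* in a finite automaton is a pair of cycles through a common state, with labels $u\ne\varepsilon$ and $v$, such that $v$ contains a letter absent from $u$.

**Lemma 2.** *Consider an automaton with $m$ states, all accessible and accepting, where $\varepsilon$-moves are allowed. If it has no marker, its language is included in $D_{2m}$. If it has one, its language is not marker free.*

*Proof.* Without a marker, each cycle with a nonempty label shows all the letters of its strongly connected component. A path that reads $m$ letters inside a component contains such a cycle. So the words read inside a component are $m$-dense. Every accepted word consists of at most $m$ such words and at most $m-1$ single letters.

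With a marker, there is a word $p$ such that $p(u^Kv)^K$ is accepted for all $K$. If we cut it into at most $K$ pieces, one piece contains a whole block $u^Kv$. That piece is not $K$-dense. ∎

Structural marker freeness is thus a property of the control graph, and it can be tested in polynomial time. It holds for flat LCS, and for VASS, whose counters are channels with a single message. It also holds for the Alternating Bit Protocol of [7, Section 7.2], where the receives on both channels spell prefixes of $(01)^\omega$.

For a given $K$, the inclusions $w_c(T(\mathcal S))\subseteq D_K$ and $r_c(T(\mathcal S))\subseteq D_K$ are decidable, by reachability in the product of $\mathcal S$ with a finite automaton. A search for a suitable $K$ therefore halts exactly on marker free systems. We do not claim that marker freeness itself is decidable.

## 3. Computing the Cover

**Theorem 3.** *There is a procedure that halts on every marker free LCS and returns its cover. In particular, state boundedness is decidable for marker free LCS.*

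We first handle a special case. An LCS is *dense* if there are a number $K$ and nonempty alphabets $M_c$ such that every operation on $c$ uses a letter of $M_c$, and $w_c(\sigma)$ is $K$-dense over $M_c$ for every path $\sigma$. In Sections 3.1 and 3.2 we fix a dense LCS with $d$ channels, and only consider contents over the alphabets $M_c$.

### 3.1. Accelerating Two Cycles

**Overview.** By (2), a long content of a dense channel can serve any short sequence of receives. The channel thus resembles a counter, but only up to a factor $K$. A cycle that lengthens the content once need not do so again, since its next iteration may skip the surplus.

The system $\mathcal E$ shows how to save a surplus. The cycle $\alpha$ sends enough to pay for its own next execution. The cycle $\beta$ sends enough to pay for itself and for one more $\alpha$. Each round therefore leaves one more self-sustaining copy of $\alpha$ in the channel. We show that every sufficiently large growth hides two such cycles.

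**Extended Configurations.** We allow a content $\omega$, which lies above every word. It enables all operations on its channel and is unchanged by them. We write $e[U\leftarrow\omega]$ for $e$ with the channels of $U$ set to $\omega$, and $\|e\|$ for the greatest length of a finite content of $e$ (zero if there is none). A configuration without $\omega$ is *finite*. We have
$$e\cdot\sigma\ge f\text{ with }f\text{ finite}\quad\Longrightarrow\quad f'\cdot\sigma\ge f\text{ for some finite }f'\le e.\tag{3}$$
To see this, replace $\omega$ on each channel $c$ by $r_c(\sigma)f(c)$.

**Definition 4.** Let $U$ be a set of channels that are finite in $e$. A *feeding fork* for $(e,U)$ is a pair of cycles $\alpha,\beta$ such that $e\cdot\alpha\ge e$, $e\cdot\beta\ge e$, and, for all $c\in U$,

1. $w_c(\alpha)$ contains every letter of $M_c$;
2. $r_c(\alpha)\,e(c)\preceq(e\cdot\beta)(c)$.

**Lemma 5.** *Let $\alpha,\beta$ be a feeding fork for $(e,U)$. Let $e'\ge e$ satisfy $e(c)w_c(\beta)\preceq e'(c)$ for all $c\in U$. Then for every finite $f\le e[U\leftarrow\omega]$ there is an $n$ with*
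$$e'\cdot\beta\alpha\,\beta\alpha^2\cdots\beta\alpha^n\ge f.$$

*Proof.* Let $e_n$ agree with $e$ outside $U$, and put $e_n(c)=e(c)\,w_c(\beta)\,w_c(\alpha)^n$ for $c\in U$. Then $e'\ge e_0$, and condition 1 gives $e_n\ge f$ once $n\ge\|f\|$. It remains to prove that $e_n\cdot\beta\alpha^{n+1}\ge e_{n+1}$.

Outside $U$, this follows by monotonicity from $e\cdot\alpha\ge e$ and $e\cdot\beta\ge e$.

Fix $c\in U$, put $x=e(c)$, and drop the subscript $c$. By (1),
$$r(\alpha)\,x\preceq x\,w(\alpha)\qquad\text{and}\qquad r(\beta)\,r(\alpha)\,x\preceq x\,w(\beta).$$
Using the first inequality $n$ times and then the second, we get
$$r(\beta)\,r(\alpha)^{n+1}x\;\preceq\;r(\beta)\,r(\alpha)\,x\,w(\alpha)^n\;\preceq\;x\,w(\beta)\,w(\alpha)^n=e_n(c).$$
So all the receives of $\beta\alpha^{n+1}$ on $c$ can be served from $e_n(c)$. Appending $w(\beta\alpha^{n+1})$ to both sides gives
$$r(\beta\alpha^{n+1})\,e_{n+1}(c)\preceq e_n(c)\,w(\beta\alpha^{n+1}),$$
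and (1) concludes. ∎

**Large Growth Implies a Feeding Fork.** Lemma 5 needs a copy of $w_c(\beta)$ to be in the channel already. We obtain it by choosing $\beta$ short, with an argument in the style of Rackoff [17].

Call $e$ *legal* if there is a path $\rho$ ending in its state such that each finite $e(c)$ is a suffix of $w_c(\rho)$. The configuration $s_0$ is legal. Legality is preserved by transitions and by setting channels to $\omega$. The finite contents of a legal configuration are $K$-dense.

Given $n$, define $\lambda(n)=\ell_d$, where
$$\ell_0=|Q|,\qquad\ell_{i+1}=\ell_i+|Q|\,(|M|+1)^{dK(\ell_i+n)}.$$

**Lemma 6.** *Let $e$ be legal and let $f$ be finite with $\|f\|\le n$. If $e\cdot\sigma\ge f$ for some path $\sigma$, then this holds for a path of length at most $\lambda(n)$.*

*Proof.* We show by induction that length $\ell_i$ suffices when $e$ has at most $i$ finite channels. For $i=0$, only the control graph matters.

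For the step from $i$ to $i+1$, take a run from $e$ to a configuration above $f$ with no repeated configuration. Call a configuration *small* if all its finite contents are shorter than $K(\ell_i+n)$. The run has at most $\ell_{i+1}-\ell_i$ small configurations, so we are done if all are small.

Otherwise let $g$ be the first one that is not small, with a long content on $c$. The induction hypothesis applies to $g[\{c\}\leftarrow\omega]$ and gives a path $\tau$ of length at most $\ell_i$ that leads above $f$. By (2), $r_c(\tau)f(c)\preceq g(c)$. Hence $g\cdot\tau\ge f$, and we can replace the run after $g$ by $\tau$. ∎

Put $n_1=\lambda(n+K)$, $n_2=\lambda(n+n_1)$, and $G(n)=K(n+K+n_1+n_2)$. The function $G$ is computable and monotone.

**Proposition 7.** *Let $e$ be legal, let $e'=e\cdot\sigma$ for a cycle $\sigma$, and let $U=\{c\mid e'(c)\ne e(c)\}$. Suppose that $|e'(c)|\ge G(\|e\|)$ for all $c\in U$. Then for every finite $f\le e'[U\leftarrow\omega]$ there is a cycle $\tau$ with $e'\cdot\tau\ge f$.*

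*Proof.* Put $n=\|e\|$. By (2), for $c\in U$, every word over $M_c$ of length at most $n+K+n_1+n_2$ is a subword of $e'(c)$.

We apply Lemma 6 twice from $e$. Both targets have the state of $e$, are empty on its $\omega$-channels, and agree with it on its finite channels outside $U$. On $U$ they are short enough to lie below $e'$, so the lemma applies.

The first target has, on each $c\in U$, the word $e(c)$ followed by $K$ arbitrary letters of $M_c$. We obtain a cycle $\alpha$ with $|\alpha|\le n_1$ and $e\cdot\alpha\ge e$. It sends at least $K$ letters on each $c\in U$, hence every letter of $M_c$.

The second target has the word $r_c(\alpha)e(c)$ on each $c\in U$. We obtain a cycle $\beta$ with $|\beta|\le n_2$, and $\alpha,\beta$ is a feeding fork for $(e,U)$.

Finally, $|e(c)w_c(\beta)|\le n+n_2$, so $e(c)w_c(\beta)\preceq e'(c)$ for $c\in U$. Since $e[U\leftarrow\omega]=e'[U\leftarrow\omega]$, Lemma 5 concludes. ∎

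### 3.2. A Karp–Miller Graph

We build a tree as in [15], but accelerate only after a large growth. The root is labeled $s_0$. A node labeled $e'$ is treated by the first of the following rules that applies.

1. If a strict ancestor is labeled $e'$, the node is a leaf. Add an unlabeled edge back to that ancestor.
2. Suppose a strict ancestor has a label $e$ with the same state and the same $\omega$-channels as $e'$, and $|e'(c)|\ge G(\|e\|)$ for all $c$ in $U=\{c\mid e'(c)\ne e(c)\}$. Add an unlabeled edge to a single child $e'[U\leftarrow\omega]$.
3. Otherwise, for each transition $t$ enabled in $e'$, add an edge labeled $t$ to a child $e'\cdot t$.

All labels are legal. In rule 2 the set $U$ is nonempty, so the rule creates a new $\omega$. It was therefore not used between $e$ and $e'$, and Proposition 7 applies to this pair.

**Lemma 8.** *The construction terminates.*

*Proof.* By König's Lemma it suffices to show that each branch is finite. A branch uses rule 2 at most $d$ times. Let $e_0,e_1,\dots$ label its nodes that use rule 3, so that $\|e_i\|\le i$. If $i<j$ and $e_i,e_j$ have the same state and $\omega$-channels, then
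$$e_j(c)\ne e_i(c)\ \text{ and }\ |e_j(c)|<G(i)\qquad\text{for some }c.\tag{4}$$

A *cell* is the set of extended configurations obtained by fixing the state, the set of $\omega$-channels, and the contents of some other channels. Its *dimension* is the number of channels left free. We construct finite families $\mathcal F_i$ of cells such that every $e_j$ with $j\ge i$ lies in a cell of $\mathcal F_i$.

The family $\mathcal F_0$ consists of the $|Q|2^d$ cells that fix no finite content. To obtain $\mathcal F_{i+1}$, remove from $\mathcal F_i$ one cell containing $e_i$. Then add all its subcells obtained by fixing one free channel to a word shorter than $G(i)$. By (4), any later $e_j$ in the removed cell lies in one of these subcells.

Let $v_i\in\mathbb N^{d+1}$ count the cells of $\mathcal F_i$ of dimensions $d,d-1,\dots,0$. These vectors decrease strictly in the lexicographic ordering, so the branch is finite. ∎

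For Section 5, note that the entries of $v_i$ are at most
$$|Q|2^d+i\,d\,(|M|+1)^{G(i)}.\tag{5}$$

A *walk* is a path from the root in the resulting graph, back edges included.

**Lemma 9.**

(a) *Every trace $\sigma$ labels a walk to a node whose label is above $s_0\cdot\sigma$.*

(b) *If $\sigma$ labels a walk to a node labeled $e$, and $f\le e$ is finite, then some trace $\sigma'$ satisfies $\sigma\preceq\sigma'$ and $s_0\cdot\sigma'\ge f$.*

*Proof.* (a) A back edge leads to an inner node with the same label, and rule 2 adds an $\omega$. So from any node, unlabeled edges lead to a node that uses rule 3 and has a label at least as large. The claim follows by monotonicity and induction on $|\sigma|$.

(b) We use induction on the walk, the empty walk being trivial. Let the last edge come from a node labeled $e_1$. There is a path $\tau$ with $e_1\cdot\tau\ge f$: the empty path for rule 1, the cycle of Proposition 7 for rule 2, and the label of the edge for rule 3. By (3), $f'\cdot\tau\ge f$ for some finite $f'\le e_1$. Apply the induction hypothesis to $f'$ and append $\tau$. ∎

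### 3.3. From Marker Free to Dense Systems

Let $\mathcal S$ be marker free. As in Section 2.3, find $K$ and, for each channel, a side whose language is included in $D_K$. We build a dense system $\mathcal S'$ that guesses the fate of every message when it is sent. Each dense piece gets its own channel, much as each word of a bounded expression gets its own counter in [5].

The channels of $\mathcal S'$ are the triples $(c,i,\Gamma)$ with $1\le i\le K$ and $\emptyset\ne\Gamma\subseteq M$. Such a channel has alphabet $\Gamma$. Each transition of $\mathcal S'$ is a copy of a transition of $\mathcal S$. Those without an operation are copied as they are. A send $c!a$ has three kinds of copies.

- *Lose.* No operation is performed.
- *Keep.* No operation is performed, and $c$ becomes *closed*.
- *Forward.* If $c$ is not closed, $a$ is sent on some $(c,i,\Gamma)$. This must be the channel last used for forwarding from $c$, or have a greater index than all those used before. The word sent on it so far must remain $K$-dense over $\Gamma$.

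A receive $c?a$ is copied to a receive of $a$ from any $(c,j,\Gamma)$ with $a\in\Gamma$. Along a path, the indices $j$ used for $c$ may not decrease.

The finite control enforces all these constraints, so $\mathcal S'$ is dense. For a path $\sigma'$ of $\mathcal S'$, let $\pi(\sigma')$ be the underlying path of $\mathcal S$, and let $z_c(\sigma')$ be the sequence of messages kept on $c$.

**Lemma 10.** *As $\sigma'$ ranges over $T(\mathcal S')$, the pair $(\pi(\sigma'),(z_c(\sigma'))_c)$ ranges over exactly the pairs $(\sigma,(z_c)_c)$ such that $\sigma\in T(\mathcal S)$ and $z_c\preceq(s_0\cdot\sigma)(c)$ for all $c$.*

*Proof.* Let $\sigma'\in T(\mathcal S')$ and $\sigma=\pi(\sigma')$. For each $c$ and $i$, at most one channel $(c,i,\Gamma)$ is used, and the word received on it embeds into the word sent on it. Concatenating by increasing $i$ shows that $r_c(\sigma)$ embeds into the sequence of forwarded messages. The kept messages come after these, so $r_c(\sigma)z_c(\sigma')\preceq w_c(\sigma)$. The same holds for every prefix of $\sigma'$. Hence $\sigma$ is a trace, and (1) gives the required embeddings.

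Conversely, take $\sigma$ and $(z_c)_c$ as in the statement. In the execution of $\sigma$, each receive is matched with a specific earlier send. Keep sends that form an occurrence of $z_c$ in the final content; they come after all the matched sends. If the chosen side is $r_c$, forward exactly the matched sends. If it is $w_c$, forward all sends up to the last matched one. Lose all the others.

The forwarded word is $r_c(\sigma)$ in the first case, and the image under $w_c$ of a prefix of $\sigma$ in the second. It therefore lies in $D_K$. Send its $i$th dense piece on the appropriate $(c,i,\Gamma)$, and direct each receive to the channel of its matching send. On each channel of $\mathcal S'$, the received word then embeds into the sent word at all times. So we obtain a trace of $\mathcal S'$. ∎

*Proof of Theorem 3.* Build the graph of Section 3.2 for $\mathcal S'$. To a walk labeled $\sigma'$, associate the configuration $(q,(z_c(\sigma'))_c)$ of $\mathcal S$, where $q$ is the state underlying its last node. By Lemmas 9 and 10, the cover of $\mathcal S$ is the downward closure of these configurations.

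We read this closure off the graph, as Habermehl, Meyer, and Wimmel [14] do for Petri nets. Group the walks by their last node and by the edges they take between strongly connected components. There are finitely many groups. Inside a component, a walk can traverse every edge as often as we like. So the downward closure for one group is $\{q\}\times\prod_cP_c$, with
$$P_c=\Gamma_0^*(a_1+\varepsilon)\Gamma_1^*\cdots(a_k+\varepsilon)\Gamma_k^*.$$
Here $\Gamma_i$ is the set of messages kept on $c$ within the $i$th component. The letter $a_i$ is the message kept on $c$ by the edge entering that component, and its atom is omitted if there is none. ∎

### 3.4. One Cycle Is Not Enough

**Proposition 11.** *The system $\mathcal E$ is structurally marker free and has an infinite cover. However, every bounded set of its traces reaches only finitely many configurations. In particular, $\mathcal E$ is not cover flattable.*

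*Proof.* The sent words are prefixes of words in $\{ab,ba\}^*$, and are thus 3-dense. The cover is infinite by Section 2.1. By induction on a bounded expression, it now suffices to show that the configurations $s\cdot\sigma^n$ have bounded size, for each fixed $s$ and nonempty cycle $\sigma$.

We may rotate $\sigma$. A power of $\alpha$ never lengthens the content, so assume $\sigma=\alpha^{n_1}\beta\cdots\alpha^{n_k}\beta$. Put
$$r=r(\sigma)=A^{n_1}B\cdots A^{n_k}B,\qquad y=A^{n_1+1}B\cdots A^{n_k+1}B.$$
Then $A\,w(\sigma)=yA$. Choose $j$ such that the content $x$ of $s$ embeds into $y^j$. By (1), the content $z$ of $s\cdot\sigma^n$ satisfies
$$r^nz\;\preceq\;x\,w(\sigma)^n\;\preceq\;y^jA\,w(\sigma)^n=y^n\,y^jA.$$
The leftmost embedding of $A^iB$ into $A^{i+1}B=A^i\,abba$ ends at the last letter. So the leftmost embedding of $r^n$ uses up all of $y^n$. It follows that $z\preceq y^jA$ for every $n$. ∎

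Thus the loop accelerations of [1, 12] never produce an infinite set of configurations on $\mathcal E$.

## 4. Undecidable Cases

In this section $R$ is a fixed nonempty prefix-closed regular language. An LCS *sends in $R$* if $w_c(\sigma)\in R$ for every channel $c$ and initial path $\sigma$. It *receives in $R$* if the same holds for $r_c$.

### 4.1. Systems with Markers

**Proposition 12.** *If $R$ is not marker free, then state boundedness is undecidable for LCS, with any number of channels, that both send and receive in $R$.*

*Proof.* By Lemma 2, there are words $p$, $u\ne\varepsilon$, and $v$ with $p\{u,v\}^*\subseteq R$, such that $v$ contains a letter $\#$ absent from $u$. We reduce from state boundedness of reset Petri nets, which is undecidable [9].

Each place gets a channel. The system first sends and receives $p$ on it, which leaves it empty. From then on, $n$ tokens are represented by $u^n$. Sending $u$ adds a token. Receiving $u$ removes exactly one, and is impossible when $n=0$.

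To reset a place, the system sends $v$ and then receives $v$. An embedding of $v$ into $u^nv$ must use every occurrence of $\#$, and hence also every letter after the last one. So the channel ends up empty.

After setting up the initial marking, the system simulates each transition of the net by a fixed cycle through a central state. The contents reached in that state encode exactly the reachable markings. Intermediate contents are longer by at most a constant. Thus the cover is finite if and only if the net is state bounded. ∎

### 4.2. Liveness Without Markers

Liveness is undecidable even without markers. As in [3, 16], we use a system whose channel cannot grow, so that losses eventually stop. We must also keep the receives aligned with the codewords, without the help of a reserved letter.

**Lemma 13.** *Let $u\ne v$ have the same length $\ell$. Define a morphism on $\{1,\dots,t\}$ by*
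$$h(i)=u^{t+3}\,v\,u^{i-1}\,v\,u^{t-i},$$
*and let $m=(2t+4)\ell$ be the common length of these distinct codewords. If $\xi,\eta$ are infinite words and $h(\xi)$ is obtained by deleting the first $\delta$ letters of $h(\eta)$, then $m$ divides $\delta$.*

*Proof.* Call the last $(t+1)\ell$ letters of a codeword its *tail*. Call a position a *defect* if its letter differs from that of $u^\omega$ at the same position. All defects lie in tails, and the first defect of each codeword has the same offset.

The prefix $u^{t+3}$ of $h(\xi)$ meets at most one tail of $h(\eta)$. It therefore contains $\ell$ consecutive positions outside all tails of $h(\eta)$. There, $u^\omega$ agrees with its shift by $\delta$. Both have period $\ell$, so they agree everywhere. Hence the defects of $h(\xi)$ are those of $h(\eta)$, shifted by $\delta$.

In both words, the first defects of the codewords are exactly the defects immediately preceded by $(t+3)\ell$ non-defects. So the first defect of $h(\xi)$ is the first defect of a codeword of $h(\eta)$, and $m$ divides $\delta$. ∎

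**Proposition 14.** *If $R$ is not bounded, then it is undecidable whether a one-channel LCS that sends and receives in $R$ has an infinite trace visiting a given state infinitely often.*

*Proof.* An unbounded regular language has a trim automaton in which two cycles through one state carry non-commuting labels [13]. Multiplying these labels in both orders gives $u\ne v$ of equal length, with $p\{u,v\}^*\subseteq R$ for some $p$.

Consider a deterministic Turing machine started on a blank one-way tape. A *row* of length $n$ has two tracks: a machine configuration on $n$ cells, and a timer $1^j0^{n-j}$. The *initial* row holds the initial configuration and the timer $1^{n-1}0$. For rows of equal length, write $\rho\vdash\rho'$ if

- $\rho'$ holds the successor configuration and its timer has one $1$ fewer, or
- $\rho$ holds a halting configuration and $\rho'$ is initial.

A finite automaton reading both rows in parallel recognizes $\vdash$. An infinite $\vdash$-chain must use the second case infinitely often. So there is one with rows of length $n$ if and only if the machine halts in fewer than $n$ steps.

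Encode the row symbols and a separator $\diamond$ by the morphism $h$. The LCS sends and receives $p$, *loads* the channel with any sequence of codewords, and enters a state $q$. It then performs *rounds* from $q$ to $q$. A round guesses a pair $\rho\vdash\rho'$ and goes through $\rho\diamond$ and $\rho'\diamond$ in parallel. At each position it receives the code of the symbol of $\rho\diamond$, and then sends the code of the symbol of $\rho'\diamond$. The proposition follows from the next claim.

*Claim 14.1. Some trace loads $k$ codewords and completes infinitely many rounds if and only if the machine halts in fewer than $k-1$ steps.*

If it halts that fast, load the initial row of length $k-1$ followed by $\diamond$, and proceed without losses.

Conversely, consider such a trace. Each position of a round removes at least $m$ letters and adds $m$. So, from the start of some round on, no letter is skipped. Let $x$ be the content at that moment, and let $\xi$ and $\eta$ be the sequences of symbols received and sent afterwards. Then $h(\xi)=x\,h(\eta)$.

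The word $x$ is a nonempty suffix of the code sent earlier, of length at most $km$. Lemma 13 therefore gives $\xi=y\eta$ with $1\le|y|\le k$. Write
$$\xi=\rho_1\diamond\rho_2\diamond\cdots,\qquad\eta=\rho'_1\diamond\rho'_2\diamond\cdots,\qquad\text{where }\rho_j\vdash\rho'_j.$$
The separators occupy the same positions in $\xi$ and in $\eta$, so these positions have period $|y|$. Hence every row is shorter than $|y|$, and $y$ contains $g\ge1$ separators. For $j\ge2$ we have $\rho'_j=\rho_{j+g}$. Thus $\rho_2\vdash\rho_{2+g}\vdash\rho_{2+2g}\vdash\cdots$ is an infinite chain of rows of length at most $k-1$. ∎

## 5. Complexity of Marker Free Systems

We use the classes Tower and Ack of [18], with elementary and primitive-recursive reductions respectively. *Ackermannian time* means time $F_\omega(p(n))$, where $F_\omega$ is the Ackermann function of [18] and $p$ is primitive-recursive.

**Theorem 15.** *For structurally marker free LCS with any number of channels, reachability is Tower-complete and state boundedness is Ack-complete. Their cover can be computed in Ackermannian time.*

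### 5.1. Lower Bounds

In both reductions, each channel either is unary or only sends prefixes of words in $\{ab,ba\}^*$. The systems are therefore structurally marker free.

**Reachability.** Put $N_1=1$ and $N_{i+1}=2^{N_i}$. Given a Turing machine and $n$, it is Tower-hard to decide whether the machine accepts within space $N_n$. We stack binary counters in channels, a technique used for insertion errors in [6]. Each symbol is coded by its own word of $\{ab,ba\}^m$, for a fixed $m$.

A *pass* over a channel receives symbols up to and including a separator $\diamond$, and sends as many symbols as it receives. The routine $\mathrm{Repeat}_i(X)$ alternates the action $X$ with a pass that increments the binary number on channel $i$, and stops when the increment overflows. If channel $i$ holds $0^{N_i}\diamond$ and loses nothing, the routine performs $X$ exactly $N_{i+1}$ times and restores that content.

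The system runs the following program.

1. Send $0\diamond$ on channel 1.
2. For $i=1,\dots,n-1$, run $\mathrm{Repeat}_i(\text{send }0\text{ on }i+1)$, then send $\diamond$ on $i+1$.
3. Simulate the machine by passes over channel $n$, until it accepts.
4. For $i=n-1,\dots,1$, run $\mathrm{Repeat}_i(\text{receive a symbol from }i+1)$, then receive $\diamond$ from $i+1$.
5. Receive $0\diamond$ from channel 1, and enter a final state.

If the machine accepts within space $N_n$, a lossless run reaches the final state.

Conversely, take a trace that reaches it. Channel 1 has as many receives as sends, so it loses nothing. Suppose channel $i$ is initialized to $0^{N_i}\diamond$ and loses nothing. Then both calls to $\mathrm{Repeat}_i$ make $N_{i+1}$ iterations. So channel $i+1$ is initialized to $0^{N_{i+1}}\diamond$ and has as many receives as sends, and it loses nothing either. By induction, the simulation in step 3 is faithful.

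**State Boundedness.** There are Petri nets of size linear in $n$, with finitely many runs, that can put an Ackermannian number $H(n)$ of tokens in an output place and never more (see [7, Section 5.2]). Simulate such a net on unary channels. Follow it by the system of Proposition 14 with $u=ab$, $v=ba$, and $p=\varepsilon$. Let each loaded codeword cost one output token, and let each completed round send one message on a fresh unary channel that is never read.

Without the fresh channel, only finitely many configurations are reachable. So the cover is infinite if and only if some trace completes infinitely many rounds. By Claim 14.1, this means that the machine halts in fewer than $H(n)-1$ steps, which is Ack-hard to decide.

### 5.2. Upper Bounds

By Lemma 2 we can take $K=2|Q|$, so the dense system $\mathcal S'$ has elementary size.

For reachability, first add to $\mathcal S$ a path that leaves the target state, receives the target contents, and ends in a fresh state. This creates no marker. By Lemmas 10 and 6, it suffices to examine the traces of $\mathcal S'$ of length at most $\lambda(0)$. This bound is a tower of exponentials of elementary height, so the problem is in Tower.

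For the cover, consider the vectors $v_i$ of Lemma 8. They decrease lexicographically, so $v_i\le v_j$ never holds componentwise for $i<j$. By (5), their entries are at most $f(|\mathcal S|+i)$ for a fixed primitive-recursive $f$. By the length function theorem of [11], a sequence in $\mathbb N^{d+1}$ with these two properties has length at most $F_\omega(p(d+|\mathcal S|))$ for some primitive-recursive $p$.

This bounds the depth of the tree. The rest of the procedure is elementary in the depth and in the values of $G$ that it uses. So the cover is computed, and state boundedness decided, in Ackermannian time. This proves Theorem 15. ∎

## 6. Verifying Locally Bounded Systems

### 6.1. Deciding Local Boundedness

We use the characterization of trace boundedness from [7, Section 3.2]. It concerns *cd-WSTS*: deterministic systems whose states form a well quasi ordered continuous dcpo, and whose transitions are partial continuous maps. An *accelerated run* takes ordinary steps, and also steps from $s$ to the least upper bound of $\{s\cdot u^n\mid n\in\mathbb N\}$ when $s\le s\cdot u$.

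An *increasing fork* consists of a state $s$ reached by an accelerated run, and two runs from $s$ to states above $s$. These two runs begin with different letters, and one of them has no acceleration.

**Fact 16** (Chambart, Finkel, and Schmitz [7]). *A cd-WSTS has an unbounded trace set if and only if it has an increasing fork.*

Their decision procedure does not apply to one side of a channel. Hiding the other transitions destroys determinism, and after determinization an acceleration amounts to computing a cover. Theorem 3 provides enough of these covers.

**Theorem 17.** *It is decidable whether an LCS is locally bounded. If it is, suitable bounded expressions can be computed.*

*Proof.* Put $T=T(\mathcal S)$. For each of the finitely many choices of sides $o_c\in\{w_c,r_c\}$, we decide whether all the languages $o_c(T)$ are bounded. A positive answer is found by enumerating bounded expressions and checking inclusions, as in Section 2.3. We give a semi-algorithm for the negative answer.

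*Determinization.* Let $\mathcal A$ be a partial deterministic automaton over $\Delta$ with all states accepting, and let $c$ be a channel. In the LCS $\mathcal S\times\mathcal A$, define
$$E_X={\downarrow}\{s_0\cdot\sigma\mid o_c(\sigma)\in X\},\qquad E\cdot a={\downarrow}\{s\cdot\sigma\mid s\in E,\ o_c(\sigma)=a\}.$$
Let $\mathcal P(\mathcal A,c)$ have as states the nonempty downward closed sets of configurations, ordered by inclusion. Its initial state is $E_{\{\varepsilon\}}$, and it moves from $E$ to $E\cdot a$ when this set is nonempty.

This is a cd-WSTS. Inclusion is a well quasi ordering, by Higman's Lemma applied first to products and then to their finite unions. Directed least upper bounds are unions, and every state is the directed union of its finite downward closed subsets. The transitions commute with unions, and their domains are open.

The trace set of $\mathcal P(\mathcal A,c)$ is $o_c(T\cap L(\mathcal A))$. Each state on an accelerated run from the initial state has the form $E_X$, where $X$ is a concatenation of letters and stars of words. In particular, $X$ is bounded.

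*The search.* For such an $X$, let $\mathcal A_X$ be the product of $\mathcal A$ with a trim deterministic automaton for $X$ that reads $o_c(\sigma)$. We make all its states accepting. The set $E_X$ can be read off the cover of $\mathcal S\times\mathcal A_X$.

Run the procedure of Theorem 3 on all the systems $\mathcal S\times\mathcal A_X$, dovetailing over $\mathcal A$, $c$, and $X$. Some calls may diverge, but those that halt are correct. Look for an increasing fork among the sets obtained, using the decidability of inclusion. By Fact 16, a fork proves that some $o_c(T)$ is unbounded.

*Completeness.* Suppose that some $o_c(T)$ is unbounded. Consider the pairs $(J,\mathcal A)$, with $J\subseteq C$, such that

- $o_j(L(\mathcal A))$ is bounded for all $j\in J$, and
- $o_c(T\cap L(\mathcal A))$ is unbounded for some $c$.

There is such a pair with $J=\emptyset$. Choose one with $J$ maximal, and a corresponding $c$. Then $c\notin J$.

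For every $X$ as above, $L(\mathcal A_X)$ has bounded images on all channels of $J\cup\{c\}$. By maximality, $T\cap L(\mathcal A_X)$ has bounded images on *all* channels. So $\mathcal S\times\mathcal A_X$ is marker free, and the call that computes $E_X$ halts. By Fact 16, $\mathcal P(\mathcal A,c)$ has an increasing fork, and the search finds it. ∎

### 6.2. Model Checking

**Theorem 18.** *Given a locally bounded LCS and a Büchi automaton over its transitions, it is decidable whether the automaton accepts some infinite trace. Hence action-based LTL model checking is decidable for locally bounded LCS.*

*Proof.* Compute a bounded expression $u_{c,1}^*\cdots u_{c,n_c}^*$ with nonempty words for one side of each channel. Repeat the construction of Section 3.3 with channels $(c,i)$, now requiring the word sent on $(c,i)$ to remain a prefix of $u_{c,i}^\omega$. The proof of Lemma 10 carries over, with the bounded expression in place of $D_K$, and gives $\pi(T(\mathcal S'))=T(\mathcal S)$. Since $\pi$ is letter-to-letter on finite alphabets, König's Lemma extends this equality to infinite traces.

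The content of $(c,i)$ is a factor of $u_{c,i}^\omega$. It is determined by its length and by its starting offset modulo $|u_{c,i}|$. Store the offset in the control and the length in a counter. A send adds one to the counter. A receive of $a$ subtracts the number of letters from the offset up to and including the next $a$. Thus $\mathcal S'$ is a VASS, and for VASS the problem is decidable [10]. ∎

Theorems 3, 17, and 18 apply directly to the Alternating Bit Protocol of [7]. They give its cover and decide all its action-based LTL properties, with no normalization and no cap on sessions.

**Remark 19.** We have not used the reduction of liveness to trace boundedness from [7, Section 6.2], because a cycle found after an acceleration need not yield an infinite trace. The theorem stated there for all trace bounded $\infty$-effective cd-WSTS in fact needs a further hypothesis.

To see this, fix a Turing machine and take the states $\{p,q\}\times(\mathbb N\cup\{\omega\})$, with initial state $(p,0)$. Let $a$ map $(p,n)$ to $(p,n+1)$, and let $b$ map $(p,n)$ to $(q,n)$. Let $c$ fix $(q,n)$ if $n=\omega$ or the machine halts within $n$ steps. Otherwise let $c$ map $(q,n)$ to $(q,n-1)$, provided $n>0$.

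These maps are partial continuous, and their predecessor bases and accelerations are computable. All traces lie in $a^*b^*c^*$. Yet there is an infinite trace in $a^*bc^\omega$ if and only if the machine halts. For LCS, Theorem 18 confirms the conclusion of [7].

## 7. Markers Are the Only Obstacle

**Theorem 20.** *Let $R$ be a nonempty prefix-closed regular language. Consider the class of LCS, with any number of channels, that receive in $R$. Table 1 gives the status of three problems on this class. The same table holds for the LCS that send in $R$.*

*Table 1. Computability and decidability under a regular constraint $R$.*

| | $R$ bounded | $R$ marker free, not bounded | $R$ not marker free |
|---|---|---|---|
| Computing the cover | Yes | Yes | No |
| State boundedness | Yes | Yes | No |
| Action-based LTL | Yes | No | No |

*Proof.* The positive entries follow from Theorems 3 and 18. The negative entries in the first two rows follow from Proposition 12, since a representation of the cover shows whether it is finite. Those in the last row follow from Proposition 14, since a language that is not marker free is not bounded. ∎

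Under constraints of this kind, bounded languages are the exact limit for liveness. The cover stays computable beyond them, until a marker allows a channel to simulate a reset.
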